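\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{\textbf{Remark}}

\begin{document}

\title[Limits of the Noisy 1-Bit RIP]{White Noise Limits the Restricted Isometry Property\\ of Every 1-Bit Sensing Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spencer showed that $O(\delta^{-2}s\log(en/s))$ Gaussian 1-bit measurements, with white noise of variance $\sigma^2$ added before quantization, embed the $s$-sparse unit vectors of $\R^n$ in the Hamming cube with error $\delta$ in a metric determined by the noise. We ask what the best matrix can do. Let $n\ge2$, $\tau=\sigma/(1+\sigma^2)$ and $0<\delta\le c\tau$. To succeed with probability $3/4$, every matrix, whatever its norm, needs a constant multiple of
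\[\tau\delta^{-2}\,[\,s\log(en/s)+(s-1)\log(1+1/\sigma)\,]\]
rows. This is attained up to an absolute constant if $\sigma\ge1$ or $\delta\le(\sigma/n)^{Cs}$. For fixed $n\ge s\ge2$ and $0\le\sigma\le1$, the optimal number of rows is $\delta^{-2}(\sigma+\delta^{2/s})$ up to logarithms. Finally, for $s\ge2$, $\sigma>0$ and small $\delta$, the optimal number of rows for approximating \emph{Euclidean} distance by a multiple of the noisy Hamming distance has order $\delta^{-5/2}s\log(en/s)$.
\end{abstract}

\maketitle

\section{Introduction}

Most guarantees in compressed sensing are proved for random matrices. A typical one says that a Gaussian matrix with few rows nearly preserves the distances between sparse signals, which is known as a Restricted Isometry Property, or RIP. Such a theorem leaves open whether a carefully built matrix could do with fewer rows. We study this question when each measurement is corrupted by noise and then reduced to its sign.

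\subsection{Noisy 1-Bit Sensing}
Sensing with signs alone goes back to Boufounos-Baraniuk \cite{BB}. We use the noisy model of Spencer \cite{S}. Write $\Sp^{n-1}_s$ for the unit vectors of $\R^n$ with at most $s$ nonzero entries. A matrix $A\in\R^{m\times n}$ with rows $a_k$ and a vector $\eta\in\R^m$ define the map
\[\Phi_A^\eta x=(u_1(x),\dots,u_m(x)),\qquad u_k(x)=\sgn(\ip{a_k,x}+\eta_k),\]
where $\sgn 0=-1$. Unless stated otherwise, $\eta\sim\mathcal N(0,\sigma^2I_m)$ is independent of $A$. As in \cite{S}, the same $\eta$ acts on all signals. The normalized Hamming distance and its mean are
\[\hat d(x,y)=\tfrac1m\,|\{k:u_k(x)\ne u_k(y)\}|,\qquad \bar d(x,y)=\E\,\hat d(x,y).\]
When $A$ is a standard Gaussian matrix, the mean over $A$ and $\eta$ is Spencer's distorted metric
\begin{equation}\label{E:dsigma}
d^\sigma(x,y)=\frac1\pi\arccos\frac{\ip{x,y}+\sigma^2}{1+\sigma^2}=\frac2\pi\arcsin\frac{\|x-y\|}{2\sqrt{1+\sigma^2}}.
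\end{equation}
At $\sigma=0$ this is the normalized geodesic distance. The map $\Phi^\eta_A$ has the \emph{$(s,\delta,\sigma)$-RIP} if $|\hat d-d^\sigma|\le\delta$ on all pairs in $\Sp_s^{n-1}$.

Following the noiseless results of \cite{JLBB,BL1}, Spencer \cite[Theorem 2.5]{S} proved that a Gaussian matrix has this property with probability at least $1-\eps$ once
\begin{equation}\label{E:spencer}
m\ge C\delta^{-2}D,\qquad D:=\log(2/\eps)+s\log(en/s).
\end{equation}
(That paper writes $\log(n/s)$, which should be read as $\log(en/s)$ when $s$ is close to $n$.)

Without noise, \eqref{E:spencer} can be beaten. Using discrepancy theory, in particular the work of Beck \cite{B}, Bilyk-Lacey \cite{BL2} showed that for fixed $n$ the best matrix embeds the whole sphere $\Sp^{n-1}$ with $\delta^{-2+2/n}$ rows, up to logarithms. Theirs is the closest earlier work. We will see that any fixed amount of noise restores the exponent $2$.

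The other lower bounds we know address different questions. Noiseless recovery needs order $s\log(n/s)+s/\delta$ measurements \cite{ABK}. The bound of order $\sigma^2\delta^{-2}s\log(en/s)$ for noisy recovery \cite{DM} requires a normalization of $A$. The bound of \cite[Theorem 1.9]{DMS} concerns embeddings chosen without knowledge of the set, in dimension at least of order $\delta^{-2}$. Here the set is known, the dimension is arbitrary, and $A$ is unrestricted.

\section{Outline and Main Results}

The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute unless a subscript says otherwise. We always assume
\[n\ge2,\qquad 1\le s\le n,\qquad 0<\eps\le\tfrac14,\qquad 0<\delta\le\tfrac12,\]
and we put
\[\tau=\frac{\sigma}{1+\sigma^2},\qquad D_\sigma=D+(s-1)\log(1+1/\sigma).\]

\begin{defn}
Let $M=M(n,s,\delta,\sigma,\eps)$ be the least $m$ for which there is $A\in\R^{m\times n}$ such that $\Phi_A^\eta$ has the $(s,\delta,\sigma)$-RIP with probability at least $1-\eps$.
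\end{defn}

By Fubini's theorem, allowing random matrices does not change $M$. The central result is proved in Section~\ref{S:lower}.

\begin{thm}\label{T:lower}
If $\sigma>0$ and $\delta\le c\tau$, then $M\gtrsim\tau\delta^{-2}D_\sigma$.
\end{thm}

Thus, for each fixed $\sigma>0$ and all $\delta\le c\tau$, the bound \eqref{E:spencer} has the optimal order among all matrices, simultaneously in $n$, $s$, $\delta$ and $\eps$. Some restriction on $\delta$ is needed: if $\sigma\ge1$ and $\delta\ge2\tau$, a single zero row has the RIP.

The proof uses the distortion of the metric. A detour from $x$ to $-x$ through a third point is longer than $d^\sigma(x,-x)$. A matrix can reproduce this excess only if the noise decides many of the bits, and those bits then fluctuate.

Section~\ref{S:disc} finds the cost of getting the mean distances right. Its exponent depends on the sparsity and not on the ambient dimension.

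\begin{thm}\label{T:disc}
Let $s\ge2$.
\begin{enumerate}
\item[(a)] For every $\sigma\ge0$ there is a matrix with at most $(n\log(2/\delta))^C\delta^{-2+2/s}$ rows such that $|\bar d-d^\sigma|\le\delta$ on $\Sp^{n-1}_s$. With the same bound on the number of rows, there is a deterministic pair $(A,\eta)$ with the $(s,\delta,\sigma)$-RIP.
\item[(b)] For $0\le\sigma\le1$, we have $M\gtrsim_s\delta^{-2+2/s}$.
\end{enumerate}
\end{thm}

Already at $\sigma=0$, part (a) improves the exponent $2-2/n$ that \cite{BL2} gives for sparse vectors. Its second assertion shows that the power $\delta^{-2}$ in Theorem~\ref{T:lower} depends on the noise being random.

In Section~\ref{S:distorted} we control the fluctuations around the mean and obtain upper bounds on $M$.

\begin{thm}\label{T:upper}
\begin{enumerate}
\item[(a)] If $\sigma\ge1$ and $\delta\le c\tau$, then $M\lesssim\tau\delta^{-2}D_\sigma$.
\item[(b)] If $0\le\sigma\le1$ and $s'=\max(s,2)$, then
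\[M\lesssim\sigma\delta^{-2}D_\sigma+\delta^{-1}\log(2/\eps)+(n\log(2/\delta))^C\delta^{-2+2/s'},\]
where the first term is $0$ when $\sigma=0$.
\end{enumerate}
\end{thm}

\begin{cor}\label{C:main}
\begin{enumerate}
\item[(a)] We have $M\asymp\tau\delta^{-2}D_\sigma$ if $\sigma\ge1$ and $\delta\le c\tau$, and also if $0<\sigma\le1$ and $\delta\le(\sigma/n)^{Cs}$.
\item[(b)] If $s\ge2$, $0\le\sigma\le1$ and $\eps=1/4$, then
\[\frac{\sigma+\delta^{2/s}}{\delta^2}\ \lesssim_s\ M\ \le\ (n\log(2/\delta))^C\,\frac{\sigma+\delta^{2/s}}{\delta^2}.\]
\end{enumerate}
\end{cor}

\begin{rem*}
We do not determine $M$ up to absolute constants when $\sigma$ is small and $\delta>(\sigma/n)^{Cs}$. At $s=1$ and $\sigma=0$ that task is essentially the classical problem of finding the shortest binary code with $n$ words whose relative distances all lie within $\delta$ of $1/2$.
\end{rem*}

Spencer points out that taking more measurements does not remove the distortion in $d^\sigma$. Formula \eqref{E:dsigma} suggests another way to remove it: if the signal is made weak relative to the noise, the metric becomes nearly proportional to Euclidean distance. Section~\ref{S:euclid} finds the price of this and shows that no matrix avoids it.

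\begin{thm}\label{T:euclid}
Let $s\ge2$, $\sigma>0$ and $\delta\le c$. The least $m$ for which there are $A\in\R^{m\times n}$ and $\lambda>0$, not depending on $\eta$, with
\[\Prb\Big(\sup_{x,y\in\Sp_s^{n-1}}\big|\lambda\hat d(x,y)-\|x-y\|\big|\le\delta\Big)\ge1-\eps\]
satisfies $m\asymp\delta^{-5/2}\left[\log(2/\eps)+s\log(en/s)\right]$.
\end{thm}

Gaussian noise is sometimes added on purpose, as a dither \cite{KSW}. With uniformly distributed dithers, the Euclidean embedding above needs only $\delta^{-2}D$ rows, up to factors logarithmic in $1/\delta$ \cite[Theorem 1.7]{DMS}. For this task Gaussian dithers are therefore worse by a power of $\delta$, whatever the matrix and the variance.

\section{The Cost of White Noise}\label{S:lower}

\subsection{Antipodal Pairs}
We need three standard facts about a vector $\xi$ of independent fair signs.
\begin{enumerate}
\item[(R1)] (Talagrand's minoration \cite{T}.) If $W\subset[-1,1]^m$ is finite and its points are at mutual Euclidean distance at least $\alpha$, then $\E\max_{w\in W}\ip{\xi,w}\gtrsim\min(\alpha\sqrt{\log|W|},\alpha^2)$.
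\item[(R2)] (Lata{\l}a-Oleszkiewicz \cite{LO}.) The variable $Y=\max_{w\in W}|\ip{\xi,w}|$ satisfies $\E Y^2\le2(\E Y)^2$. By the Paley-Zygmund inequality, $\Prb(Y\ge\E Y/4)\ge9/32$.
\item[(R3)] (Binomial tails.) $\Prb(|\xi_1+\dots+\xi_N|>t)\ge ce^{-Ct^2/N}$ for $0\le t\le N/4$.
\end{enumerate}

Let $f(x,y)$ be a target distance that depends only on $\ip{x,y}$. Its \emph{excess} is
\[\Delta_f(x,y)=f(x,y)+f(y,-x)-f(x,-x).\]
The geodesic distance has excess zero.

\begin{lm}\label{L:signs}
Let $\sigma>0$, and let $X\subset\Sp^{n-1}$ be finite with $|X|\ge2$. Suppose that $\Delta_f(x,y)\ge\gamma$ for distinct $x,y\in X$, and let $0<\beta\le c\gamma$. If $A$ is a matrix such that $|\hat d-f|\le\beta$ on all pairs in $X\cup(-X)$ with probability at least $1-\eps$, then
\[m\gtrsim\gamma\beta^{-2}\log(|X|/\eps).\]
\end{lm}

\begin{proof}
Call the event in the statement $\mathcal E$. Write $\eta_k=\xi_k|\eta_k|$, so that the $\xi_k$ are fair signs independent of the magnitudes. Fix magnitudes for which the conditional probability of $\mathcal E$ is at least $1-\eps$. We may take each $|\eta_k|$ to be nonzero and different from every $|\ip{a_k,x}|$, $x\in X$. From now on only $\xi$ is random. Put
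\[b_k(x)=1_{\{|\ip{a_k,x}|<|\eta_k|\}},\qquad o_k(x)=(1-b_k(x))\sgn\ip{a_k,x}.\]
These numbers do not depend on $\xi$, and
\[u_k(\pm x)=\xi_kb_k(x)\pm o_k(x).\]

Expand the square of $\xi_k(b_k(x)-b_k(y))=\frac12(u_k(x)+u_k(-x)-u_k(y)-u_k(-y))$ and use $\frac1m\sum_ku_k(x)u_k(y)=1-2\hat d(x,y)$. This gives
\[\frac1m\sum_k(b_k(x)-b_k(y))^2=\sum_{\pm,\pm}\hat d(\pm x,\pm y)-\hat d(x,-x)-\hat d(y,-y).\]
On $\mathcal E$, for distinct $x,y\in X$, the right side is at least $2\gamma-6\beta\ge\gamma$. The left side is not random. Hence $b(x)$ and $b(y)$ differ in at least $\gamma m$ coordinates.

Fix $z\in X$ and set $w_k(x)=b_k(x)o_k(z)+o_k(x)b_k(z)$. Then
\[\ip{\xi,w(x)}=m\big(\hat d(-x,-z)-\hat d(x,z)\big).\]
Since $f(-x,-z)=f(x,z)$, on $\mathcal E$ we have $Y:=\max_{x\in X}|\ip{\xi,w(x)}|\le2\beta m$. As $\eps<9/32$, (R2) yields $\E Y\le8\beta m$.

On the other hand, $|w_k(x)|=|b_k(x)-b_k(z)|$. So the vectors $w(x)\in\{0,\pm1\}^m$ also differ pairwise in at least $\gamma m$ coordinates. By (R1),
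\[\min\big(\sqrt{\gamma m\log|X|},\,\gamma m\big)\lesssim\beta m.\]
For small $c$ the minimum cannot be $\gamma m$, and therefore $\log|X|\lesssim\beta^2m/\gamma$.

Finally take one $x\ne z$. Then $\ip{\xi,w(x)}$ is a sum of at least $\gamma m$ independent signs, and its modulus exceeds $2\beta m$ with probability at most $\eps$. By (R3), $\log(1/\eps)\lesssim1+\beta^2m/\gamma$. The term $1$ is absorbed because $\log|X|\ge\log2$.
\end{proof}

\subsection{Main Lower Estimate}
To prove Theorem~\ref{T:lower} we need many sparse vectors with large pairwise excess.

\begin{lm}\label{L:excess}
If $x,y$ are unit vectors with $\|x\pm y\|\ge\min(\sigma,1)/5$, then $\Delta_{d^\sigma}(x,y)\ge\tau/(10\pi)$.
\end{lm}

\begin{proof}
Let $t=\|x-y\|^2/4$ and $t_0=\min(\sigma,1)^2/100$, so that $t_0\le t\le1-t_0$. With $G(t)=\frac2\pi\arcsin\sqrt{t/(1+\sigma^2)}$, the excess is $G(t)+G(1-t)-G(1)$. It is symmetric about $1/2$ and vanishes at $0$. Differentiation gives
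\[\Big(\frac{G'(1-t)}{G'(t)}\Big)^2=\frac{t(1-t)+\sigma^2t}{t(1-t)+\sigma^2(1-t)}.\]
This is at most $1$ on $(0,1/2]$, so the excess increases there. On $(0,t_0]$ it is at most $1/4$, since the numerator is at most $\sigma^2/50$. The excess is therefore at least $G(t_0)/2\ge\frac1\pi\sqrt{t_0/(1+\sigma^2)}\ge\tau/(10\pi)$.
\end{proof}

\begin{lm}\label{L:pack}
For $0<r\le1/5$ there is $X\subset\Sp_s^{n-1}$ with $\|x\pm y\|\ge r$ for distinct $x,y\in X$, and
\[\log|X|\gtrsim s\log(en/s)+(s-1)\log(1/r).\]
\end{lm}

\begin{proof}
For $s=1$ use the standard basis. For $s\ge2$ use the larger of the following two sets.

The first is a maximal subset of $\Sp^{s-1}$ with the required separation. The caps of radius $r$ about its points and their negatives cover $\Sp^{s-1}$. Each has normalized measure at most $r^{s-1}/2$, so $\log|X|\ge(s-1)\log(1/r)\gtrsim s$.

The second is needed only for $n>4s$. There are at least $(n/4s)^{s/2}$ subsets of $[n]$ of size $s$ with pairwise intersections smaller than $s/2$ \cite[Lemma 10.12]{FR}. Their normalized indicators have inner products in $[0,1/2]$.
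\end{proof}

Theorem~\ref{T:lower} follows from Lemma~\ref{L:signs} with $f=d^\sigma$, $\beta=\delta$, $\gamma=\tau/(10\pi)$, and the set of Lemma~\ref{L:pack} for $r=\min(\sigma,1)/5$.

The two remaining lower bounds also use the mean distance.

\begin{lm}\label{L:mean}
Fix $A$. Suppose that $|\hat d-f|\le\beta$ on $\Sp^{n-1}_s$ with probability at least $3/4$, and that $f$ takes the value $2\beta>0$ there. Then $|\bar d-f|\le4\beta$ on $\Sp^{n-1}_s$.
\end{lm}

\begin{proof}
At a pair where $f=2\beta$, some multiple of $1/m$ lies in $[\beta,3\beta]$, so $1/m\le3\beta$. At any pair, every median of $\hat d$ is within $\beta$ of $f$. A sum of independent Bernoulli variables has a median within $1$ of its mean \cite{JS}. Hence $|\bar d-f|\le\beta+1/m$.
\end{proof}

\section{The Discrepancy of Sparse Wedges}\label{S:disc}

We turn to Theorem~\ref{T:disc}. Throughout this section $q=s-1\ge1$.

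\subsection{The Construction}
We follow Matou\v{s}ek's method of chaining and partial coloring \cite{M1}, together with the halving argument of \cite{MWW}. Applied directly to wedges, that is, to symmetric differences of two sparse half-spaces, the method gives the exponent $2-2/(2s-1)$. We gain by decomposing the second half-space inside each piece of the first, as is done in multilevel range searching. Two published results are used.
\begin{enumerate}
\item[(D1)] (\cite[Section 6.2]{M2}.) Any $N$ polynomials of degree at most $2$ on $\R^q$ have at most $(CN)^q$ sign patterns.
\item[(D2)] (Lovett-Meka \cite{LM}.) Let $v_i\in\R^m$ and $t_i\ge0$ be finitely many vectors and thresholds with $\sum_ie^{-t_i^2/16}\le m/16$. For each $\chi^0\in[-1,1]^m$ there is $\chi\in[-1,1]^m$, with at least $m/2$ entries equal to $\pm1$, such that $|\ip{\chi-\chi^0,v_i}|\le t_i\|v_i\|$ for all $i$.
\end{enumerate}

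\begin{lm}\label{L:color}
Let $m$ be even, let $a_1,\dots,a_m\in\R^n$, and let $\mu_1,\dots,\mu_m$ be probability measures on $\R$. Put
\[p_k(x,y)=\mu_k\{t:\sgn(\ip{a_k,x}+t)\ne\sgn(\ip{a_k,y}+t)\}.\]
There are signs $\chi_k$ with $\sum_k\chi_k=0$ and
\[\sup_{x,y\in\Sp_s^{n-1}}\Big|\sum_k\chi_kp_k(x,y)\Big|\le(n\log m)^Cm^{\frac12-\frac1{2q}}.\]
\end{lm}

\begin{proof}
Give $\Omega=[m]\times\R$ the probability measure $\mu$ under which $k$ is uniform and, given $k$, $t$ has law $\mu_k$. For $x\in\Sp_s^{n-1}$ let $H_x=\{(k,t):\ip{a_k,x}+t>0\}$.

\emph{Nets.} Fix the support of $x$. Under stereographic projection, the sign of an affine function of $x$ becomes the sign of a quadratic in $q$ variables. By (D1), the sets $H_x$ have at most $n^s((CN)^q+1)\le(C'n^2N)^q$ traces on any $N$ points.

Suppose that $K\ge2$ of these sets have pairwise symmetric differences of measure more than $\alpha$, for some probability measure on $\Omega$. With positive probability, $\lceil2\alpha^{-1}\log K\rceil$ random points distinguish them all, as in \cite[Proposition 4.2]{S}. Thus $K^{1/q}\le Cn^3\alpha^{-1}\log(K^{1/q})$. It follows that, for every probability measure and every $\alpha\in[1/(2m),1]$, the family has an $L^1$-net of radius $\alpha$ and size at most $(L/\alpha)^q$, where $L=Cn^3\log(nm)$.

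\emph{Nested chains.} Let $J=\lceil\log_2m\rceil$, and take nets of radii $2^{-j}$, $0\le j\le J$, for $\mu$. Pass from $H_x$ to a nearest member of the finest net, from there to a nearest member of the next net, and so on. This writes $1_{H_x}$ as $\sum_{j=0}^Jg_j$, up to an $L^1(\mu)$ error of $1/m$. Here $g_j$ takes values in $\{0,\pm1\}$, has support of measure at most $2^{1-j}$, and belongs to a fixed family of size at most $(L2^j)^q$.

For each possible $g_j$ with non-null support, decompose $1_{H_y}$ in the same way, using $\mu$ conditioned on that support. Multiplying out gives
\begin{equation}\label{E:nested}
\Big\|1_{H_x}1_{H_y}-\sum_{j,l=0}^Jg_{jl}\Big\|_{L^1(\mu)}\le\frac5m.
\end{equation}
Now $g_{jl}$ takes values in $\{0,\pm1\}$, has support of measure at most $2^{2-j-l}$, and belongs to a fixed family of size at most $(L^22^{j+l})^q$. Associate to it the vector $v=(\int g_{jl}(k,t)\,d\mu_k(t))_{k\le m}$. Its entries lie in $[-1,1]$, so $\|v\|^2\le4m2^{-j-l}$.

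\emph{Coloring.} Suppose $m\ge64$, and put $B=L^{-2}(m/(32(J+1)^2))^{1/q}$. At most $m/32$ of the vectors have $2^{j+l}\le B$. Give these, and the all-ones vector, the threshold $0$. The others have norm at most $2\sqrt{m/B}$. Give them the threshold $C\sqrt{n\log(nm)}$, so that they contribute at most $1$ to the sum in (D2). Then (D2) applies.

By \eqref{E:nested} and the identity $1_{H_x\triangle H_y}=1_{H_x}1_{H_x}+1_{H_y}1_{H_y}-2\cdot1_{H_x}1_{H_y}$, the resulting $\chi$ satisfies
\[\Big|\sum_k(\chi_k-\chi^0_k)p_k(x,y)\Big|\lesssim(J+1)^2\sqrt{n\log(nm)\,m/B}+1\le(n\log m)^Cm^{\frac12-\frac1{2q}}.\]
Start from $\chi^0=0$ and repeat the whole step on the coordinates that are not yet $\pm1$. After at most $\log_2m$ steps fewer than $64$ remain, and the sum of the coordinates is still $0$. Round the remaining ones, and change $O(1)$ signs to restore the sum $0$.
\end{proof}

We now prove part (a). By the uniform law of large numbers for VC classes, a Gaussian matrix has $\E\sup|\hat d-d^\sigma|\le\delta/2$ when $m$ is a large enough power of $2$. So some pair $(A,\eta)$ has $\sup|\hat d-d^\sigma|\le\delta/2$. By Jensen's inequality, some fixed $A$ has $\sup|\bar d-d^\sigma|\le\delta/2$. Let $\mu_k$ be the point mass at $\eta_k$ in the first case and $\mathcal N(0,\sigma^2)$ in the second.

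Keep the rows with $\chi_k=1$ in Lemma~\ref{L:color}. This halves $m$ and changes the average of the $p_k$ by at most $(n\log m)^Cm^{-s/(2q)}$. If we halve until $m_0$ rows remain, the changes add up to $\lesssim(n\log m_0)^Cm_0^{-s/(2q)}$, since $s/(2q)\ge1/2$. This is at most $\delta/2$ for some power of two $m_0\le(n\log(2/\delta))^{C'}\delta^{-2q/s}$. As $2q/s=2-2/s$, part (a) follows.

\subsection{Sharpness of the Exponent}
The Bilyk-Lacey lower bound concerns exact hemispheres, and here $\sigma$ may be much larger than $\delta$. We use the bump function argument familiar from numerical integration. The extra ingredient is that a suitably weighted noisy measurement is a positive mixture of noiseless ones.

Restrict to the first $s$ coordinates, so that $n=s$. In this subsection constants may depend on $s$, and integrals over $\Sp^{s-1}$ are normalized. We may assume $\delta\le1/4$. Let $A$ have $m=M$ rows and the required property, so that $|\bar d-d^\sigma|\le4\delta$ by Lemma~\ref{L:mean}. Put $r=c_1m^{-1/q}$. The small constant $c_1$ is chosen first, and a small constant $c_2$ afterwards.

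Suppose that $\sigma+\delta\ge c_2r$. If $\delta>c\tau$, then $\delta\gtrsim r$, so $m\gtrsim\delta^{-q}\ge\delta^{-2+2/s}$. If $\delta\le c\tau$, Theorem~\ref{T:lower} gives $m\gtrsim\sigma\delta^{-2}\gtrsim m^{-1/q}\delta^{-2}$, which is again the claim. We may therefore assume $\sigma+\delta<c_2r$.

\emph{A test function.} Write $\theta_k=a_k/\|a_k\|$ and $\nu_k=\sigma/\|a_k\|$, with $\nu_k=\infty$ for a zero row. For uniform $x$, the probability that $u_k(x)=u_k(-x)$ is $\gtrsim\min(\nu_k,1)$. Also
\begin{equation}\label{E:anti}
1-d^\sigma(x,-x)=\tfrac2\pi\arctan\sigma\le\sigma.
\end{equation}
So the average of $\min(\nu_k,1)$ is $\lesssim\sigma+\delta$. At least half of the rows therefore have $\nu_k\lesssim c_2r$. Call them good.

Mollify, at scale $r$, the indicator of the $2r$-neighborhood of the points $\pm\theta_k$ with $k$ good. This gives a smooth even function $\varphi:\Sp^{s-1}\to[0,1]$ that equals $1$ within distance $r$ of those points. Its derivatives of order $j\le2s$ are $O(r^{-j})$. Also $\int\varphi\lesssim mr^q$, so we can choose $c_1$ to make $\int\varphi\le1/8$.

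The operator $T\mapsto\int\sgn\ip{\theta,x}T(x)\,dx$ multiplies spherical harmonics of odd degree $\ell$ by numbers of modulus $\asymp\ell^{-s/2}$ \cite{R}. The vector field $\theta\varphi(\theta)$ is odd. By interpolation between $L^2$ and $H^{2s}$, its norm in the Sobolev space $H^{s/2}$ is $O(r^{-s/2})$. Hence there is $T:\Sp^{s-1}\to\R^s$ with
\begin{equation}\label{E:T}
\theta\varphi(\theta)=\int\sgn\ip{\theta,x}\,T(x)\,dx,\qquad\|T\|_{L^2}\lesssim r^{-s/2}.
\end{equation}
Both sides of the identity are continuous, so it holds at every $\theta$.

Direct integration gives $\int\sgn(\ip{\theta,y}+h)\,y\,dy=c_0(1-h^2)_+^{q/2}\theta$ for a constant $c_0>0$. For a row $a$, let $u(x)=\sgn(\ip{a,x}+\eta_1)$ and define
\[\Lambda(a)=c_0^{-1}\,\E_{\eta_1}\iint u(x)u(y)\ip{T(x),y}\,dx\,dy.\]
Let $g$ be a standard Gaussian vector. The bound on $\bar d-d^\sigma$ and \eqref{E:T} imply
\begin{equation}\label{E:Lambda}
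\frac1m\sum_k\Lambda(a_k)-\E\Lambda(g)=\frac2{c_0}\iint(d^\sigma-\bar d)(x,y)\ip{T(x),y}\,dx\,dy\lesssim\delta r^{-s/2}.
\end{equation}

\emph{Positivity.} Clearly $\Lambda(0)=0$. Let $a\ne0$ have direction $\theta$, and suppose $\nu=\sigma/\|a\|>0$. Reweight the law $\mathcal N(0,\nu^2)$ by $(1-h^2)_+^{q/2}$. Let $p\le1$ be the resulting mass, and let $h$ have the normalized law. Then $z=h/\sqrt{1-h^2}$ has density proportional to
\[(1+z^2)^{-(q+3)/2}\exp\Big(\frac1{2\nu^2(1+z^2)}\Big).\]
Expand the exponential and use $(1+z^2)^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty t^{\alpha-1}e^{-t}e^{-tz^2}dt$. This shows that $z$ is distributed as a standard normal variable times an independent scale $R>0$.

Let $\zeta$ be $R$ times a standard Gaussian vector in $\theta^\perp$, and put $\theta'=(\theta+\zeta)/\|\theta+\zeta\|$. If $t=\ip{\theta,x}\in(-1,1)$, then $\ip{\theta+\zeta,x}$ has the law of $t+\sqrt{1-t^2}\,z$, which has the same sign as $t+h$. Thus $\E\sgn(\ip{\theta,x}+h)=\E\sgn\ip{\theta',x}$, and \eqref{E:T} gives
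\[\Lambda(a)=p\,\E\big[\ip{\theta',\theta}\varphi(\theta')\big].\]
This also holds for $\nu=0$, with $p=1$ and $\theta'=\theta$. Since $0<\ip{\theta',\theta}\le1$, we conclude that $0\le\Lambda(a)\le\E\varphi(\theta')$.

\emph{Conclusion.} For $a=g$ the point $\theta'$ is uniform, so $\E\Lambda(g)\le1/8$. For a good row, $p\ge1-s\nu^2$ and $\E h^2\le\nu^2/p$, where $\nu\lesssim c_2r$. Each coordinate of $\zeta$ in an orthonormal basis of $\theta^\perp$ has the law of $z$. If $c_2$ is small, Chebyshev's inequality gives $\|\theta'-\theta\|\le\|\zeta\|\le r$ with probability at least $0.9$, and hence $\Lambda(a_k)\ge1/2$.

All other rows contribute nonnegative terms, so the left side of \eqref{E:Lambda} is at least $1/4-1/8$. Therefore $\delta\gtrsim m^{-s/(2q)}$, which is part (b).

\section{The RIP of Designed Noisy Embeddings}

\subsection{The distorted metric}\label{S:distorted}
Theorem~\ref{T:upper} requires a deviation bound that is sensitive to the variance. It comes from standard chaining and the double sample argument of Vapnik and Chervonenkis.

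\begin{lm}\label{L:chain}
Suppose that the pairs $(a_k,\eta_k)$ are independent, not necessarily with the same law. Let $0<\beta\le\min(v,1)$ and $0<r\le1$. Assume that on $\Sp_s^{n-1}$
\[\operatorname{Var}\hat d(x,y)\le v/m,\qquad\bar d(x,y)\le(v/r)\|x-y\|+\beta.\]
Put $D'=D+(s-1)\log(2/r)$. Then $\sup|\hat d-\bar d|\lesssim\beta$ with probability at least $1-\eps$, provided
\[m\ge C\big(v\beta^{-2}D'+(s-1)\beta^{-1}\log(2/\beta)\big).\]
\end{lm}

\begin{proof}
For $s=1$ there are $2n$ signals, and Bernstein's inequality with a union bound suffices. Let $s\ge2$ and $Z=\hat d-\bar d$. Let $I\ge0$ be the least integer with $v2^{-I}\le\beta$. For $0\le i\le I$ take a Euclidean net of $\Sp_s^{n-1}$ of radius $r2^{-i}$ and size at most $\binom ns(3\cdot2^i/r)^s\le e^{C(1+i)D'}$. Let $x_i$ be a point of this net nearest to $x$.

For $1\le i\le I$, the increment $Z(x_i,y_i)-Z(x_{i-1},y_{i-1})$ is an average of independent centered variables bounded by $2$. Their mean variance is at most $\bar d(x_i,x_{i-1})+\bar d(y_i,y_{i-1})\lesssim v2^{-i}$. For $i=0$ use $Z(x_0,y_0)$ and the variance hypothesis. Apply Bernstein's inequality and a union bound at each level, with failure probability $\eps2^{-i-2}$. With probability at least $1-\eps/2$, for all $x,y$,
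\[|Z(x_I,y_I)|\lesssim\sum_{i=0}^I\Big(\sqrt{\frac{v2^{-i}(1+i)D'}m}+\frac{(1+i)D'}m\Big)\lesssim\beta+(1+I)^2\frac{\beta^2}v\lesssim\beta.\]

Both $\hat d$ and $\bar d$ obey the triangle inequality, and $\bar d(x,x_I)\le2\beta$. It remains to bound by $\eps/2$ the probability that some pair has $\bar d\le2\beta$ and $\hat d\ge16\beta$. Given such a pair, an independent copy $\hat d'$ is at most $4\beta$ there with probability at least $1/2$. In that case
\[\hat d+\hat d'\ge16\beta,\qquad\hat d-\hat d'\ge\tfrac35(\hat d+\hat d').\]
Exchange the $k$th measurements of the two samples at random, independently for each $k$. This preserves the joint law. Given the samples, Hoeffding's inequality bounds the probability of the last display by $e^{-2\beta m}$ for each pair. By Sauer's lemma, the pairs produce at most $\binom ns^2(2em/s)^{2s}$ patterns on the $2m$ measurements. The probability in question is thus at most $2\binom ns^2(2em/s)^{2s}e^{-2\beta m}\le\eps/2$.
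\end{proof}

\emph{Large noise.} Let $0<\rho\le1$ and $1\le\nu\le\rho^{-1/2}$. Take $A$ to be $\sigma/\nu$ times a standard Gaussian matrix, so that $\bar d=d^\nu$. By \eqref{E:dsigma}, Lemma~\ref{L:chain} applies with $v=(1+\nu^2)^{-1/2}$, $r=1$ and $\beta=v\rho$. Since $\log(2/\beta)\lesssim1/\rho$, we find that with probability at least $1-\eps$,
\begin{equation}\label{E:gauss}
\sup|\hat d-d^\nu|\lesssim\rho/\nu\qquad\text{for }m=\lceil C\nu\rho^{-2}D\rceil.
\end{equation}
With $\lambda_\nu=\pi\sqrt{1+\nu^2}$, expanding the arcsine in \eqref{E:dsigma} also gives
\begin{equation}\label{E:taylor}
\big|\lambda_\nu d^\nu(x,y)-\|x-y\|\big|\lesssim\nu^{-2}\qquad\text{for all }\nu\ge1.
\end{equation}

Let $\sigma\ge1$ and $\rho=\delta\sigma\le c$. If $\sigma\le\rho^{-1/2}$, use \eqref{E:gauss} with $\nu=\sigma$. Otherwise use it with $\nu=\rho^{-1/2}$, and append zero rows until there are $\lceil m\lambda_\sigma/\lambda_\nu\rceil$ rows. This multiplies $\hat d$ by $(1+O(1/m))\lambda_\nu/\lambda_\sigma$. By \eqref{E:taylor} at $\nu$ and at $\sigma$, the new distance satisfies $\lambda_\sigma|\hat d-d^\sigma|\lesssim\rho$.

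In both cases the error is $O(\delta)$ and the number of rows is $O(\sigma\rho^{-2}D)=O(\tau\delta^{-2}D)$. Replacing $\delta$ by a small multiple of itself proves Theorem~\ref{T:upper}(a).

\emph{Small noise.} Let $\sigma\le1$. Take the matrix of Theorem~\ref{T:disc}(a) for sparsity $s'$ and stack copies of it, which leaves $\bar d$ unchanged. Unless $u_k(x)=u_k(-x)$, the bit $u_k(x)$ equals the deterministic value $\sgn\ip{a_k,x}$. By \eqref{E:anti},
\[m\operatorname{Var}\hat d(x,y)\le(1-\bar d(x,-x))+(1-\bar d(y,-y))\le2(\sigma+\delta).\]
So Lemma~\ref{L:chain} applies with $\beta=\delta$, $v=2(\sigma+\delta)$ and $r=\min(1,\sigma+\delta)$.

If $\delta\le\sigma$, it asks for $O(\sigma\delta^{-2}D_\sigma)$ rows, because $\log(2/\delta)\lesssim(\sigma/\delta)\log(2/\sigma)$. If $\delta>\sigma$, it asks for $O(\delta^{-1}[\log(2/\eps)+n\log(2/\delta)])$ rows. Stacking exceeds the required number by at most one copy of the matrix. Since $\delta^{-1}\le\delta^{-2+2/s'}$, rescaling $\delta$ proves Theorem~\ref{T:upper}(b).

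\begin{proof}[Proof of Corollary~\ref{C:main}]
In (a), only the case $\sigma\le1$ needs an argument. We have $(n\log(2/\delta))^C\delta^{2/s'}\lesssim n^{2C}\delta^{1/s'}$. If $\delta\le(\sigma/n)^{C's}$ with $C'$ large, the last expression is at most $\sigma$, and also $\delta\le c\tau$. The first term in Theorem~\ref{T:upper}(b) then dominates, and it matches Theorem~\ref{T:lower}.

The upper bound in (b) follows from Theorem~\ref{T:upper}(b) and $\sigma\log(1+1/\sigma)\le(\sigma+\delta)\log(1+1/\delta)$. The lower bound follows from Theorems~\ref{T:lower} and~\ref{T:disc}(b), since $\sigma\lesssim\delta^{2/s}$ whenever $\delta>c\tau$.
\end{proof}

\subsection{The Euclidean metric}\label{S:euclid}
The upper bound in Theorem~\ref{T:euclid} follows from \eqref{E:gauss} and \eqref{E:taylor}, with $\rho=c\delta$, $\nu=\rho^{-1/2}$ and $\lambda=\lambda_\nu$.

For the lower bound, let $A$ and $\lambda$ be as in the theorem, and set $f(x,y)=\|x-y\|/\lambda$ and $\beta=\delta/\lambda$. If $\|x\pm y\|\ge1/5$, then $\Delta_f(x,y)=(\|x-y\|+\|x+y\|-2)/\lambda\ge1/(6\lambda)$. Lemmas~\ref{L:signs} and~\ref{L:pack} give
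\begin{equation}\label{E:lambda}
m\gtrsim\lambda\delta^{-2}D.
\end{equation}
We finish by showing that $\lambda\gtrsim\delta^{-1/2}$.

Consider the unit circle in the first two coordinates. Let $\sigma R_k$ be the norm of the projection of $a_k$ to that plane. The bit $u_k$ divides the circle into two arcs. The shorter has length $\ell_k=2\arccos(|\eta_k|/(\sigma R_k))$ if $|\eta_k|<\sigma R_k$, and $\ell_k=0$ otherwise. A randomly rotated pair at angle $\omega\le\pi$ is separated by $u_k$ with probability $\min(\omega,\ell_k)/\pi$.

Let $\Psi(t)=\Prb(|g|<t)$ for a standard normal $g$, and put
\[Q(t)=\frac1m\sum_k\Psi(R_kt),\qquad F(t)=\frac{\lambda Q(t)}{\pi t}.\]
Since $\Psi$ is concave and vanishes at $0$, the function $F$ is nonincreasing. Also $\Prb(\ell_k>t)=\Psi(R_k\cos\frac t2)$, so the average of $\bar d$ over pairs at angle $\omega$ is $\frac1\pi\int_0^\omega Q(\cos\frac t2)\,dt$. The Euclidean distance of such a pair is $\int_0^\omega\cos\frac t2\,dt$. By Lemma~\ref{L:mean},
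\[\Big|\int_0^\omega\big(F(\cos\tfrac t2)-1\big)\cos\tfrac t2\,dt\Big|\le4\delta\qquad(0\le\omega\le\pi).\]
Using monotonicity on the intervals $[0,\pi/2]$ and $[2\pi/3,\pi]$, we obtain
\begin{equation}\label{E:F}
F(1/\sqrt2)\ge1-C\delta,\qquad F(1/2)\le1+C\delta.
\end{equation}

For all $R\ge0$,
\[2\Psi(R/2)-\sqrt2\,\Psi(R/\sqrt2)\gtrsim\Psi(R/\sqrt2)^3.\]
Indeed, the left side is positive for $R>0$ by strict concavity. It is asymptotic to $\sqrt{2/\pi}\,R^3/24$ as $R\to0$, and it tends to $2-\sqrt2$ as $R\to\infty$. Average this inequality over $R=R_k$, and apply Jensen's inequality and \eqref{E:F}:
\[\frac\delta\lambda\ \gtrsim\ \frac\pi\lambda\big(F(1/2)-F(1/\sqrt2)\big)\ \gtrsim\ Q(1/\sqrt2)^3\ \gtrsim\ \lambda^{-3}.\]
Thus $\lambda\gtrsim\delta^{-1/2}$, and \eqref{E:lambda} completes the proof of Theorem~\ref{T:euclid}.

\end{document}
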